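\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Co}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\overline{\theta_K}}

\title{X-MEN Revisited: A Short Proof of a Corrected Guarantee for\\
XOR-Maximum Entropy Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Inverse Reinforcement Learning (IRL) fits a reward to
demonstrations that obey known rules. The X-MEN algorithm of Ding and Xue does
this by stochastic gradient descent, using a sampler that is accurate up to a
factor $\delta$. We show that the main theorem of their March 2022 preprint is
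false as stated, and we give a short proof of a corrected theorem. The
correction moves the transition probabilities into the sampler and adds
$\frac{\delta-1}{\delta+1}\ln\delta$ to the error bound. This term is the
smallest possible. No hypothesis on the instance is added, and the admissible
ranges of $\delta$ and of the step size are enlarged. The proof consists of
Jensen's inequality at one test point and a telescoping sum. With an explicit
sampler accuracy that does not depend on the number of iterations, it recovers
the originally claimed inequality with its original constants.
\end{abstract}

\section{INTRODUCTION}

Maximum entropy IRL \citep{ziebart} models demonstrations by an exponential
family on trajectories. When whole trajectories are subject to combinatorial
constraints, the gradient of the likelihood becomes hard to compute. X-MEN
\citep{xmen} estimates it by XOR-Sampling \citep{ermon}, whose output
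probabilities are correct up to a constant factor $\delta$.

The main theorem of \citet[Theorem~3]{xmen} bounds the error after $K$ steps by
an $O(1/K)$ term plus two variance terms. Its proof compares the positive and
negative parts of the estimated gradient with those of the true gradient, one
coordinate at a time. It then imports a theorem on biased Stochastic Gradient
Descent (SGD) from \citet{xorcd}.

\textbf{That theorem is false as stated, so we do not prove it verbatim.} It
overlooks two biases, one from the importance weights and one from the sampler.
In this work we correct the statement and prove it by a simpler route, which
never compares the estimated gradient with the true one. Our contributions are
the following.
\begin{itemize}
\item We prove a convergence bound from first principles under the original
hypotheses (Theorem~\ref{th:main}). When the dynamics and the start state are
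deterministic, it applies to X-MEN itself. Otherwise it applies after the
transition probabilities are moved into the sampler.
\item We deduce the originally claimed inequality, over its whole parameter
range, when the sampler is run at a specified accuracy
(Corollary~\ref{co:orig}).
\item We show that each bias alone refutes the original statement
(Theorems~\ref{th:false} and~\ref{th:sharp}). We also give a valid bound for
unmodified X-MEN under arbitrary dynamics (Theorem~\ref{th:ratio}).
\end{itemize}
The whole proof of the main theorem is Appendix~\ref{app:main}. It uses no other
result of this paper or of \citet{xmen}.

\section{CONSTRAINED INVERSE REINFORCEMENT LEARNING}

\subsection{The Maximum Entropy Model}

Let $\mathcal T$ be the finite set of trajectories that are possible under the
dynamics and satisfy the constraints. Each $\tau\in\mathcal T$ has a feature
vector $f(\tau)\in\mathbb R^d$ and a weight $D(\tau)>0$, the product of its
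initial-state and transition probabilities. The demonstrations form a finite
list $\mathcal D$ in $\mathcal T$ with feature mean $\mu$. The model, the
proposal distribution and the negative log likelihood (up to a constant) are
\[
P_\theta(\tau)=\frac{D(\tau)e^{-\langle\theta,f(\tau)\rangle}}{Z_\theta},
\qquad
Q_\theta(\tau)\propto e^{-\langle\theta,f(\tau)\rangle},
\qquad
L(\theta)=\langle\theta,\mu\rangle+\ln Z_\theta ,
\]
where $Z_\theta$ normalizes $P_\theta$. \citet{xmen} define the model with a plus
sign in the exponent, but their proposal and their update use the minus sign.
We use the minus sign throughout. Theorem~\ref{th:false} holds under either
reading.

For a random vector $X$, write $\Var(X)=\E\|X-\E X\|^2$, with the Euclidean
norm. As in the original theorem, we assume that $L$ has a minimizer $\theta^*$
and that, for some $\sigma_1\ge0$ and $\sigma_2>0$,
\begin{equation}\label{eq:hyp}
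\Var_{\mathcal D}(f)\le\sigma_1^2,
\qquad
\Var_{P_\theta}(f)\le\sigma_2^2\quad\text{for all }\theta .
\end{equation}
We write $F(\theta)=L(\theta)-L(\theta^*)\ge0$ for the optimality gap.

\subsection{X-MEN and Its Stated Guarantee}

For $\delta\ge1$, call a distribution $P'$ \emph{$\delta$-accurate} for $P$ if
\[
\delta^{-1}P(\tau)\le P'(\tau)\le\delta P(\tau)\qquad\text{for all }\tau .
\]
This is the guarantee for a successful call to XOR-Sampling on which X-MEN is
built \citep[Theorem~2]{xmen}. It is stated there for an arbitrary weight
function, in the equivalent form of a bound on expectations of nonnegative
functions. We assume nothing else about the sampler. Failed calls are repeated,
and the draws within an iteration are independent given the past.

At iteration $k$, X-MEN draws $\tau_1,\dots,\tau_{M_1}$ uniformly from
$\mathcal D$. It draws $\tau'_1,\dots,\tau'_{2M_2}$ from a distribution that is
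$\delta$-accurate for $Q_{\theta_k}$. It then sets
$\theta_{k+1}=\theta_k-\eta g_k$, where
\begin{equation}\label{eq:ratio}
g_k=\frac1{M_1}\sum_{j=1}^{M_1}f(\tau_j)
-\frac{\sum_{j=1}^{M_2}D(\tau'_j)f(\tau'_j)}{\sum_{j=M_2+1}^{2M_2}D(\tau'_j)} .
\end{equation}
The output is $\avg=\frac1K\sum_{k=1}^K\theta_k$. The original theorem asserts
that \eqref{eq:hyp} and
\begin{equation}\label{eq:range}
1\le\delta\le\sqrt2,\qquad 0<\eta\le\frac{2-\delta^2}{\sigma_2^2\delta}
\end{equation}
together imply
\begin{equation}\label{eq:claim}
\E F(\avg)\le\frac{\delta^2\|\theta_0-\theta^*\|^2}{2\eta K}
+\frac{\eta\sigma_1^2}{\delta^2M_1}+\frac{\eta\sigma_2^2}{\delta^2M_2}.
\end{equation}
Note that \eqref{eq:range} forces $\delta<\sqrt2$ and $\eta\le1/\sigma_2^2$.

\section{XOR MAXIMUM ENTROPY IRL, CORRECTED}

We begin with the estimator. Adding a constant vector to every $f(\tau)$ changes
neither $L$ nor the variances in \eqref{eq:hyp}. It does change
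\eqref{eq:ratio}, because the numerator and the denominator use different
samples. Consequently, no bound in terms of the quantities in \eqref{eq:claim}
can hold for this estimator.

\begin{Th}\label{th:false}
Fix $\delta\ge1$, $\eta>0$, positive integers $K,M_1,M_2$, and a number $C$.
There is an instance with two trajectories, $\sigma_1^2=\sigma_2^2=1/4$ and
$\theta_0=\theta^*$ on which X-MEN has $\E F(\avg)>C$. This holds for every
$\delta$-accurate sampler, including the exact one.
\end{Th}

Algorithm~\ref{alg} removes the ratio by passing $D$ to the sampler.
\citet{xmen} mention this option for $D$ of exponential form. In a finite Markov
decision process $D$ always has that form on $\mathcal T$, since $\ln D$ is linear
in the initial-state indicators and the transition counts. If $D$ is constant on
$\mathcal T$, then $P_\theta=Q_\theta$, the ratio in \eqref{eq:ratio} is a plain
average, and Algorithm~\ref{alg} coincides with X-MEN.

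\begin{algorithm}[ht]
\caption{X-MEN with the transition probabilities inside the sampler}\label{alg}
\KwIn{$\theta_0,f,D,\mathcal T,\mathcal D,K,\eta,\delta,M_1,M_2$.}
\For{$k=0$ \KwTo $K-1$}{
Draw $\tau_1,\dots,\tau_{M_1}$ uniformly from $\mathcal D$\;
Draw $\tau'_1,\dots,\tau'_{M_2}$ from a distribution that is $\delta$-accurate
for $P_{\theta_k}$\;
$g_k\gets\frac1{M_1}\sum_jf(\tau_j)-\frac1{M_2}\sum_jf(\tau'_j)$\;
$\theta_{k+1}\gets\theta_k-\eta g_k$\;
}
\Return $\avg=\frac1K\sum_{k=1}^K\theta_k$
\end{algorithm}

\subsection{Convergence Up to a Sharp Error Term}

The cost of inexact sampling is measured by
\[
\eps(\delta)=\frac{\delta-1}{\delta+1}\ln\delta\le\frac{(\delta-1)^2}{2}.
\]
It does not depend on the instance, and it is below $0.06$ for
$\delta\le\sqrt2$.

\begin{Th}[main]\label{th:main}
Assume \eqref{eq:hyp}. For every $\delta\ge1$, $0<\eta\le1/\sigma_2^2$ and
$K\ge1$, the output of Algorithm~\ref{alg} satisfies
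\[
\E F(\avg)\le\frac{\|\theta_0-\theta^*\|^2}{2\eta K}
+\frac{\eta\sigma_1^2}{2M_1}+\frac{\delta\eta\sigma_2^2}{2M_2}+\eps(\delta).
\]
\end{Th}

The difficulty is that the gradient is a difference of two means, and
multiplicative accuracy does not survive subtraction. The original proof asserts
that it does. In particular, it claims
$\E[g_k^+]\le\delta^2[\nabla L(\theta_k)]^+$ and
$\E[g_k^-]\ge\delta^2[\nabla L(\theta_k)]^-$, where $x^+=\max(x,0)$ and
$x^-=\min(x,0)$. At $\theta_k=\theta^*$ these would force $g_k=0$ almost surely.

We apply the accuracy of the sampler to the partition function, which is a sum
of positive terms. Jensen's inequality shows that the mean update direction $h$
is a subgradient of $L$ up to an additive error $\eps(\delta)$. Testing this at
the single point $\theta^*+\eta h$ gives the following lemma.

\begin{Lm}\label{lm:step}
Assume \eqref{eq:hyp} and $0<\eta\le1/\sigma_2^2$. Let $P'$ be $\delta$-accurate
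for $P_\theta$, and put $h=\mu-\E_{P'}f$. Then
\[
F(\theta)\le
\frac{\|\theta-\theta^*\|^2-\|\theta-\eta h-\theta^*\|^2}{2\eta}+\eps(\delta).
\]
\end{Lm}

Theorem~\ref{th:main} follows by summing over the iterations. Its constants leave
enough room to absorb $\eps$ and recover the original inequality.

\begin{Co}\label{co:orig}
Assume \eqref{eq:hyp} and \eqref{eq:range}. Algorithm~\ref{alg} satisfies
\eqref{eq:claim} in each of the following cases.
\begin{enumerate}
\item[(i)] The sampler is run at an accuracy
$\delta'\le1+(\delta^{-2}-\frac12)\sqrt{\eta\sigma_2^2/M_2}$. Here $K$ and
$\theta_0$ are arbitrary.
\item[(ii)] The sampler is run at accuracy $\delta$, where $\delta^3\le2$ and
$\eta K\ln\delta\le2\|\theta_0-\theta^*\|^2$.
\end{enumerate}
\end{Co}

Some restriction of this kind is necessary, even when $D$ is constant.

\begin{Th}\label{th:sharp}
For every rational $\delta>1$ there are an instance with constant $D$, a point
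$\theta_0$ and a $\delta$-accurate sampler for which X-MEN, or equivalently
Algorithm~\ref{alg}, satisfies
\[
\liminf_{\eta\to0}\ \inf_{K\ge1}\ \E F(\avg)\ge\eps(\delta).
\]
\end{Th}

Take $K=\lceil\eta^{-2}\rceil$ and let $\eta\to0$. The right side of
\eqref{eq:claim} tends to $0$, so \eqref{eq:claim} fails. The bound of
Theorem~\ref{th:main} tends to $\eps(\delta)$, so that term cannot be lowered.
Both conclusions extend to irrational $\delta$ by approximation from below.

\subsection{Keeping the Original Estimator}

By Theorem~\ref{th:false}, a bound for \eqref{eq:ratio} must involve further
parameters. Lemma~\ref{lm:step} gives one in terms of
$G=\max_{\mathcal T}\|f\|$ and
$\Lambda=\max_{\mathcal T}D/\min_{\mathcal T}D$.

\begin{Th}\label{th:ratio}
Assume \eqref{eq:hyp}. For every $\delta\ge1$, $0<\eta\le1/\sigma_2^2$ and
$K\ge1$, unmodified X-MEN satisfies
\[
\E F(\avg)\le3\left(\frac{\|\theta_0-\theta^*\|^2}{2\eta K}
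+\frac{\eta\sigma_1^2}{2M_1}+\frac{\eta\Lambda^2G^2}{M_2}
+\frac{\eta K\Lambda^4G^2}{2M_2^2}+\eps(\delta^2)\right).
\]
\end{Th}

\section{RELATED WORK}

The closest analyses are those of X-MEN and its companions XOR-CD \citep{xorcd}
and XOR-PGD \citep{xorpgd}, all of which bound positive and negative gradient
parts. The supplement to the conference version of X-MEN
\citep[Lemma~1]{xmenuai} keeps this approach. For gradients accurate to a factor
$c$, it assumes bounds $G'$ on their expected parts and $R$ on
$\|\theta_k-\theta^*\|$, and it incurs errors $2(c-1/c)G'^2$ and $2(c-1/c)G'R$.
Lemma~\ref{lm:step} needs neither bound, and its error is quadratic in
$\delta-1$. Our comparison with the conference version is limited to that lemma,
and our counterexamples address the statement in the preprint.

\citet{domke} analyzes maximum likelihood learning with Markov chain samples by
bounding the norm of the gradient error. \citet{ajalloeian} study SGD with
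general biased gradients and obtain convergence to a neighborhood of the optimum.

Our ingredients are classical. The Jensen step is the Gibbs variational
inequality \citep{wainwright}. That an approximate maximizer in a variational
formula yields an approximate subgradient is familiar from the theory of inexact
oracles \citep{devolder}. The test point is borrowed from the usual proof of
co-coercivity \citep[Theorem~2.1.5]{nesterov}, and telescoping squared distances
is the standard analysis of SGD. The bound of a Kullback--Leibler divergence by
$\eps(\delta)$ is a known estimate of reverse Pinsker type \citep[see][]{binette}.
The $O(1/M_2)$ bias and mean squared error of ratio estimators are also standard
\citep[see][]{agapiou}. What we add is their combination for X-MEN and the two
counterexamples.

\section{EXAMPLES}\label{sec:ex}

The two lower bounds use one-step problems with two trajectories, a scalar
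feature and no constraints.

\subsection{A Random Start}\label{sec:ex1}

There are two initial states and one action, which give trajectories $a$ and
$b$. For a parameter $c$, let
\[
D(a)=\tfrac13,\quad D(b)=\tfrac23,\quad f(a)=c+1,\quad f(b)=c,\quad
\mathcal D=(a,b,b),\quad\theta_0=0 .
\]
For every $c$ we have $L(\theta)=\theta/3+\ln\big((2+e^{-\theta})/3\big)$, so
$\theta^*=0$ and $F=L$. Both variances in \eqref{eq:hyp} are at most $1/4$.
Nevertheless, one step with \eqref{eq:ratio} can move $\theta$ by about $\eta c$.

\subsection{A Tilted Sampler}\label{sec:ex2}

There are one initial state and two deterministic actions, with features $0$ and
$1$. The model gives feature $1$ probability $p(\theta)=1/(1+e^\theta)$. For
rational $\delta>1$, choose demonstrations with $\mu=\delta/(1+\delta)$. Then
$L(\theta)=\mu\theta+\ln(1+e^{-\theta})$ and $\theta^*=-\ln\delta$. Let the
sampler return feature $1$ with probability
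\[
m(\theta)=\min\big\{\delta p(\theta),\ 1-(1-p(\theta))/\delta\big\}.
\]
It is $\delta$-accurate, because $p\le m\le\delta p$ and
$(1-p)/\delta\le1-m\le1-p$. At $\theta_0=\ln\delta$ we have $m(\theta_0)=\mu$, so
the mean update vanishes there. Yet
$F(\theta_0)=(2\mu-1)\ln\delta=\eps(\delta)$. This example limits what can be
deduced from $\delta$-accuracy. It makes no claim about a particular
implementation of XOR-Sampling.

\section{CONCLUSION}

The guarantee stated for X-MEN fails because both the ratio estimator and the
sampler are biased. Once the ratio is removed, Jensen's inequality and a
telescoping sum give an $O(1/K)$ rate, up to variance terms and the sharp error
$\eps(\delta)$. A sufficiently accurate sampler then restores the stated
inequality. The argument relies on the reward being linear in $\theta$, so it does
not cover learned features.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:false}}

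\begin{proof}
Take the instance of Section~\ref{sec:ex1} with $c>K$. Keeping one of the two
terms inside the logarithm, according to the sign of $\theta$, gives
$F(\theta)\ge|\theta|/3-\ln3$.

Consider the following event. At iteration $0$, all numerator samples are $b$ and
all denominator samples are $a$. At iterations $1,\dots,K-1$, all $2M_2$ samples
are $b$. The ratio in \eqref{eq:ratio} is then $2c$ at iteration $0$ and $c$
afterwards. The demonstration average is at most $c+1$, so $g_0\le1-c$ and
$g_k\le1$ for $1\le k<K$. Hence $\theta_k\ge\eta(c-K)>0$ for $1\le k\le K$.

We have $Q_0(a)=1/2$, and $Q_\theta(b)\ge1/2$ for $\theta\ge0$. Thus each
prescribed draw has conditional probability at least $1/(2\delta)$, and
\[
\E F(\avg)\ge\tfrac13\,\E|\avg|-\ln3
\ge\tfrac13(2\delta)^{-2KM_2}\,\eta(c-K)-\ln3 .
\]
This exceeds $C$ for large $c$. If the model is read with a plus sign in the
exponent, the iterates are unchanged and the gap becomes $F(-\theta)$, which
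obeys the same lower bound.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The Hessian of $L$ at $\theta$ is the covariance matrix of $f$ under $P_\theta$.
It is positive semidefinite, with trace at most $\sigma_2^2\le1/\eta$. Hence $F$
is convex, and Taylor's formula at the minimizer gives
\begin{equation}\label{eq:quad}
F(u)\le\frac{\|u-\theta^*\|^2}{2\eta}\qquad\text{for all }u .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:step}]
Let $\rho=P'/P_\theta$, so that $\rho\in[1/\delta,\delta]$ and
$\E_{P_\theta}\rho=1$. On this interval the convex function $x\ln x$ lies below
its chord, whose value at $x=1$ is $\eps(\delta)$. Therefore
$\E_{P'}\ln\rho=\E_{P_\theta}[\rho\ln\rho]\le\eps(\delta)$. For any $u$, Jensen's
inequality now gives
\[
F(u)-F(\theta)
=\ln\E_{P_\theta}\big[e^{\langle u-\theta,\,\mu-f\rangle}\big]
=\ln\E_{P'}\big[e^{\langle u-\theta,\,\mu-f\rangle}/\rho\big]
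\ge\langle u-\theta,h\rangle-\eps(\delta).
\]
Take $u=\theta^*+\eta h$. Then $F(u)\le\eta\|h\|^2/2$ by \eqref{eq:quad}, so
\[
F(\theta)-\eps(\delta)\le\langle\theta-\theta^*,h\rangle-\frac\eta2\|h\|^2
=\frac{\|\theta-\theta^*\|^2-\|\theta-\eta h-\theta^*\|^2}{2\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition on the past at iteration $k$, and let $P'$ be the distribution of the
sampler. Then $g_k$ has mean $h=\mu-\E_{P'}f$. Since
\[
\Var_{P'}(f)\le\E_{P'}\|f-\E_{P_{\theta_k}}f\|^2\le\delta\sigma_2^2,
\]
its variance is at most $v=\sigma_1^2/M_1+\delta\sigma_2^2/M_2$. So the
conditional mean of $\|\theta_{k+1}-\theta^*\|^2$ is at most
$\|\theta_k-\eta h-\theta^*\|^2+\eta^2v$.

Put $r_k=\E\|\theta_k-\theta^*\|^2/(2\eta)$. Taking expectations in
Lemma~\ref{lm:step} yields
\[
\E F(\theta_k)\le r_k-r_{k+1}+\eta v/2+\eps(\delta).
\]
Sum this over $0\le k<K$, and add $\E F(\theta_K)\le r_K$, which follows from
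\eqref{eq:quad}. By convexity and $F(\theta_0)\ge0$,
\[
\E F(\avg)\le\frac1K\sum_{k=0}^{K}\E F(\theta_k)
\le\frac{r_0}{K}+\frac{\eta v}{2}+\eps(\delta).\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{co:orig}}

\begin{proof}
Since $1\le\delta^2<2$, the first two terms in Theorem~\ref{th:main} are at most
the corresponding terms in \eqref{eq:claim}.

(i) Put $t=\eta\sigma_2^2/M_2\le1$ and $s=\delta^{-2}-\frac12\in(0,\frac12]$, so
that $\delta'-1\le s\sqrt t\le s$. At accuracy $\delta'$, the last two terms in
Theorem~\ref{th:main} sum to
\[
\frac{\delta't}{2}+\eps(\delta')\le\frac t2+\frac{st}{2}+\frac{s^2t}{2}
\le\Big(\frac12+s\Big)t=\frac{t}{\delta^2}.
\]

(ii) The third terms compare because $\delta/2\le\delta^{-2}$. The slack in the
first term covers the fourth, because
\[
\eps(\delta)=\frac{(\delta^2-1)\ln\delta}{(\delta+1)^2}
\le\frac{(\delta^2-1)\ln\delta}{4}
\le\frac{(\delta^2-1)\|\theta_0-\theta^*\|^2}{2\eta K}.\qedhere
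\]
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}

\begin{proof}
Take the instance of Section~\ref{sec:ex2}, and put
$H(\theta)=\int_{\theta_0}^{\theta}(\mu-m(x))\,dx$. The function $m$ is
continuous and strictly decreasing, with $m(\theta_0)=\mu$. So $H$ is convex and
nonnegative, and it vanishes only at $\theta_0$.

Given the past, $g_k$ has mean $H'(\theta_k)$, and $|g_k|\le1$. Convexity gives
$H'(\theta)(\theta-\theta_0)\ge H(\theta)$, so
\[
2\eta\,\E H(\theta_k)\le
\E(\theta_k-\theta_0)^2-\E(\theta_{k+1}-\theta_0)^2+\eta^2 .
\]
Run the recursion for one extra step and sum over $0\le k\le K$. By convexity,
\[
\E H(\avg)\le\frac{\eta(K+1)}{2K}\le\eta .
\]
Outside any neighborhood of $\theta_0$, the function $H$ is bounded below by a
positive constant. Markov's inequality therefore shows that $\avg\to\theta_0$ in
probability as $\eta\to0$, uniformly in $K$. The claim follows because $F$ is
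continuous and nonnegative, with $F(\theta_0)=\eps(\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{th:ratio}}

\begin{proof}
Rescale $D$ so that $1\le D\le\Lambda$. This changes neither $F$ nor the iterates.
Condition on the past at iteration $k$. Let $Q'$ be the distribution of the
sampler, and put
\[
\beta=\E_{Q'}D,\qquad P'=DQ'/\beta,\qquad\nu=\E_{P'}f .
\]
Since
$P'/P_{\theta_k}=(Q'/Q_{\theta_k})\cdot\E_{Q_{\theta_k}}D/\E_{Q'}D$, the
distribution $P'$ is $\delta^2$-accurate for $P_{\theta_k}$.

Let $A$ and $B$ be the numerator and the denominator in \eqref{eq:ratio}, each
divided by $M_2$. They are independent, with $\E A=\beta\nu$, $\E B=\beta$ and
$B\ge1$. The error $z=A/B-\nu$ therefore satisfies
\begin{align*}
\E\|z\|^2&\le\E\|A-B\nu\|^2=\Var(A)+\|\nu\|^2\Var(B)
\le\frac{2\Lambda^2G^2}{M_2},\\
\|\E z\|&=\|\nu\|\,\Big|\E\frac{\beta}{B}-1\Big|
=\|\nu\|\,\E\frac{(B-\beta)^2}{\beta B}\le\frac{\Lambda^2G}{M_2}.
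\end{align*}

Put $y=\theta_k-\eta(\mu-\nu)-\theta^*$ and $\lambda=1+1/K$. Then
$\theta_{k+1}-\theta^*$ is $y+\eta z$ plus independent centered noise from the
demonstrations, of variance at most $\eta^2\sigma_1^2/M_1$. Using
$2\eta\langle y,\E z\rangle\le\|y\|^2/K+K\eta^2\|\E z\|^2$, we bound the
conditional mean of $\|\theta_{k+1}-\theta^*\|^2$ by $\lambda\|y\|^2+\eta^2v$,
where
\[
v=\frac{\sigma_1^2}{M_1}+\frac{2\Lambda^2G^2}{M_2}
+\frac{K\Lambda^4G^2}{M_2^2}.
\]
With $r_k$ as in Appendix~\ref{app:main}, Lemma~\ref{lm:step} at accuracy
$\delta^2$ gives
\[
\E F(\theta_k)\le r_k-\lambda^{-1}r_{k+1}+\eta v/2+\eps(\delta^2).
\]
Multiply by $\lambda^{-k}$, sum over $0\le k<K$, and add
$\lambda^{-K}\E F(\theta_K)\le\lambda^{-K}r_K$. Since
$1/3\le\lambda^{-k}\le1$ for $0\le k\le K$,
\[
\frac13\sum_{k=1}^K\E F(\theta_k)\le r_0+K\big(\eta v/2+\eps(\delta^2)\big).
\]
Dividing by $K$ and using the convexity of $F$ gives the stated bound.
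\end{proof}

\end{document}
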